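# Tight Generalization Guarantees for Good Edit Similarities on Strings of Unbounded Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm *GESL* of Bellet, Habrard and Sebban learns the costs of a string edit similarity from pairs of labeled examples. Its generalization bound rests on uniform stability and grows with the square of the maximal string length. We show that the goodness of the learned similarity generalizes with no assumption on length. For any distribution, any training pairs chosen independently of the data, and a fixed margin, the true and empirical goodness losses differ by

$$O\Big(\mathbf E\min\{1,|x|^2/(\beta m)\}+\sqrt{\ln(e/\delta)/m}\Big)$$

with probability $1-\delta$. Here $\beta$ is the regularization parameter, and $m$ is the number of pairs divided by the largest number of pairs sharing an example. For $\delta$ below a constant and in the worst case over alphabets, a refined form of this bound is optimal up to constants for every set of pairs, every $\beta$ and every tail bound on the length. We also bound the gap of the hinge loss minimized by *GESL*, assuming only a finite mean length.

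**Keywords:** Edit Similarity Learning, Generalization Bounds, Unbounded Data.

## 1 Introduction

An edit similarity compares two strings through the costs of the operations that turn one into the other. Suitable costs are rarely known in advance, so they are often learned. Bellet, Habrard and Sebban [1] do this with a convex program, *GESL*, designed to make the similarity *good* in the sense of Balcan et al. [4]. Goodness in turn implies that an accurate linear classifier can be built from the similarity.

The main theorem of [1] bounds the generalization gap of *GESL* independently of the alphabet size. It assumes that all strings have length at most $W$, and its leading term is of order $(W^2/\beta)\sqrt{\ln(1/\delta)/n}$ for $n$ examples. Stability bounds have since been sharpened and are now known to be optimal in general [9–11]. They still multiply a worst-case stability constant by a function of the confidence level. A small fraction of very long strings therefore determines the guarantee for the whole distribution.

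In this article, we determine how the gap depends on length, regularization, confidence and the choice of pairs. Throughout, the indices of the training pairs are chosen independently of the data. Our results are the following.

- For bounded Lipschitz criteria, including the goodness loss, we prove a bound that holds for **every** distribution on strings, even one with infinite mean length (Theorem 3). One of its two terms does not involve $\delta$. The other involves neither $\beta$ nor the lengths.
- For the hinge loss, we prove a bound that needs only a finite mean length (Theorem 4). For lengths at most $W$ and a fixed margin, it is $O\big(W^2/(\beta m)+\sqrt{W\ln(e/\delta)/m}+W\ln(e/\delta)/m\big)$.
- We prove matching lower bounds for a fixed margin, small $\delta$ and large alphabets. For the goodness loss they cover every set of pairs and every tail bound on the length (Theorem 5). For the hinge loss they cover bounded lengths and the usual sets of pairs, in the range where the bound is $O(1)$ (Theorem 6).

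The proof does not use uniform stability. After a suitable conditioning, we show that the learned costs lie near one of polynomially many (in $1/\delta$) fixed matrices.

Section 2 recalls the setting and earlier bounds. Section 3 contains the upper bounds and Section 4 the lower bounds. Section 5 concludes, and the remaining proofs are in the appendices.

## 2 Notations and Related Work

A labeled string $z=(x,\ell)$, $\ell\in\{-1,1\}$, is drawn from a distribution $P$. The alphabet has any finite size $A$, and $\varnothing$ is the empty string. The sample $T=(z_1,\dots,z_n)$ is i.i.d. We write $\|\cdot\|$ for the Euclidean (Frobenius) norm and $\delta=e^{-p}$ with $p\ge1$. The letter $c$ denotes universal constants, which may change from line to line.

### 2.1 Learning Good Edit Similarities

An edit script from $x$ to $x'$ is an alignment. Unaligned symbols of $x$ are deleted, unaligned symbols of $x'$ are inserted, and aligned unequal symbols are substituted. Fix a shortest (Levenshtein) script for each ordered pair, and let the matrix $\#(x,x')$ count its operations. A cost matrix $C\ge0$ defines

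$$e_G(x,x')=\langle C,\#(x,x')\rangle,\qquad K_G(x,x')=2e^{-e_G(x,x')}-1 .$$

Fix $\eta>0$, and set $\gamma=(e^\eta-1)/(e^\eta+1)$ and $B=\max(\eta,\ln2)$. The two thresholds of [1] are $b$ and $b+\eta$, so a hypothesis is an element $h=(C,b)$ of

$$\Theta=\{C\ge0\}\times[B-\eta,\ln 2].$$

Note that $0\le b\le B\le b+\eta\le2B$. The hinge loss is

$$V(h,z,z')=\begin{cases}[b+\eta-e_G(x,x')]_+&\text{if }\ell\ne\ell',\\ [e_G(x,x')-b]_+&\text{if }\ell=\ell'.\end{cases}$$

Let $L_T(h)$ be its average over the training pairs, and $L(h)$ its mean on two independent examples. For $\beta>0$, *GESL* returns a minimizer $h_T=(C_T,b_T)$ of

$$F_T(h)=L_T(h)+\beta\|C\|^2$$

over $\Theta$. Ties are broken by any fixed rule.

**Definition 1 (Balcan et al. [4]).** *Let $r$ be the indicator of a set of "reasonable" examples of probability at least $\tau$. A similarity $K$ is $(\epsilon,\gamma,\tau)$-good in hinge loss if*

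$$\mathbf E_z\big[1-\ell\,\mathbf E_{z'}[\ell'K(x,x')\mid r(z')=1]/\gamma\big]_+\le\epsilon .$$

By Jensen's inequality, it suffices to bound the conditional mean of the *goodness loss*

$$g(h,z,z')=[1-\ell\ell'K_G(x,x')/\gamma]_+ .$$

This loss is not convex in $C$, and $V$ serves as its convex surrogate.

### 2.2 Generalization Bounds

**Theorem 1 (Bellet et al. [1, Theorem 4]).** *Suppose that lengths are at most $W$ and that each example is paired with $N_L=\alpha n$ landmarks. Let $\kappa=2(2+\alpha)W^2/(\alpha\beta)$. With probability $1-\delta$,*

$$L(h_T)\le L_T(h_T)+\frac{2\kappa}n+\Big(2\kappa+\frac{2+\alpha}\alpha\Big(\frac{2W}{\sqrt{\beta B}}+3\Big)B\Big)\sqrt{\frac{\ln(2/\delta)}{2n}} .$$

This statement does not hold for arbitrary data-dependent landmarks (see Section 3.4). Follow-up work [2,3] treats other losses and trees, and replaces $W$ by a logarithmic quantity when the length has exponential tails.

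The method of [1] comes from Bousquet and Elisseeff [5]. Consider a loss in $[0,1]$ and an algorithm of uniform stability $s$. For *GESL* with fixed thresholds, $s$ is of order $W^2/(\beta N_L)$. The works [6,7] led to the bound $O(sp\log n+\sqrt{p/n})$, which Lei et al. [8] extended to pairwise learning. Nguyen-Cung and Nguyen [9,10] removed the factor $\log n$, and the resulting order $sp+\sqrt{p/n}$ cannot be improved under stability alone [10,11].

Linear models allow more. Rademacher complexity gives the order $\sqrt s+\sqrt{p/n}$ [12]. Localization by strong convexity bounds the excess regularized risk by $O(sp)$ [13]. Closest to our approach, Liu et al. [14] place the output of the algorithm in a single ball whose radius grows like $\sqrt p$. For pointwise losses they obtain $s\sqrt p+\sqrt{p/n}$.

For unbounded data, leave-one-out bounds in expectation involve an average squared norm [15]. High-probability stability bounds are available under sub-Gaussian [16], sub-exponential [17] or finite-moment conditions (see [10, Section 1.1]). General graphs of training pairs are usually handled by coloring [18,19].

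## 3 Guarantees for Strings of Arbitrary Length

### 3.1 Designs and Criteria

A *design* is a fixed set $\mathcal D$ of $N\ge1$ ordered pairs $a=(i,j)$ with $i\ne j$. The training pairs are $(z_i,z_j)$ for $(i,j)\in\mathcal D$. A random design independent of $T$ is handled by conditioning. Let $w_i$ be the fraction of pairs containing $i$, so that $\sum_iw_i=2$, and let

$$m=1/\max_iw_i .$$

If each example has $N_L$ landmarks in $T$, then $m\ge N_L/2$. If all examples occur equally often, then $m=n/2$ whatever $N_L$ is.

Our bounds involve two quantities:

$$\Lambda_M=\sum_iw_i\,\mathbf E\min\Big\{M,\frac{w_i|x|^2}\beta\Big\},\qquad \Gamma_p=\min_{J\subseteq\{1,\dots,n\}}\Big\{\sum_{i\in J}w_i+\Big(p\sum_{i\notin J}w_i^2\Big)^{1/2}\Big\}.$$

The second is, up to constants, the functional that describes the tails of Rademacher sums [20]. From the definitions,

$$\Lambda_M\le2\,\mathbf E\min\Big\{M,\frac{|x|^2}{\beta m}\Big\},\qquad \|w\|\le\Gamma_p\le\sqrt p\,\|w\|\le\sqrt{\frac{2p}m},\tag{1}$$

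and $\Gamma_{tp}\le\sqrt t\,\Gamma_p$ for $t\ge1$.

**Definition 2.** *Let $M\ge2B$. A criterion of range $M$ is a function*

$$\psi(h,z,z')=\varphi_{z,z'}\big(e_G(x,x')-\varepsilon b\big),$$

*where $\varepsilon\in\{0,1\}$ is fixed and each $\varphi_{z,z'}:\mathbb R\to[0,M]$ is 1-Lipschitz. We write $R(h)$ for its mean, $R_T(h)$ for its average over the training pairs, and $D_T=R(h_T)-R_T(h_T)$.*

Criteria are used only to evaluate $h_T$, and they need not be convex. The clipped loss $\min(V,M)$ is a criterion of range $M$. Since $e_G\ge0$, both $\gamma g/2$ and

$$U=[\,b+\eta\mathbf 1_{\ell\ne\ell'}-e_G\,]_+$$

are criteria of range $2B$. The function $U$ is convex in $h$, and it splits the hinge loss into a bounded part and a linear part:

$$V=U+\mathbf 1_{\ell=\ell'}\,(e_G-b).\tag{2}$$

### 3.2 Localizing the Learned Costs

We proceed as follows. By (2), long strings have a large effect on the objective only through one vector, the coefficient of its linear part. We approximate this vector by an element of a short list. Each element of the list defines a deterministic convex program, and $h_T$ is close to the solution of one of these programs (Theorem 2). Uniform convergence near those solutions then gives the main bound (Theorem 3).

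We start with three lemmas, proven in Appendices A.1 to A.3.

**Lemma 1.**

(a) $\|\#(x,y)\|\le\|\#(x,y)\|_1\le\max(|x|,|y|)$.

(b) *Replacing one argument $y$ of $\#$ by $y'$ changes $\#$ by at most $2(|y|+|y'|)$ in norm, however long the other argument is.*

(c) *$L_T(h_T)\le B$, and every entry of $C_T$ is at most $C_{\max}=\min(2B,\sqrt{B/\beta})$.*

**Lemma 2.** *Let $\zeta_1,\dots,\zeta_n$ be independent and let $M>0$.*

(a) *If changing $\zeta_i$ changes $f(\zeta)$ by at most $Mw_i$, then $\operatorname{Var}f\le M^2\|w\|^2/4$ and $\Pr[f>\mathbf Ef+M\Gamma_p]\le e^{-p}$.*

(b) *Let $f=\frac1N\sum_{a=(i,j)\in\mathcal D}f_a(\zeta_i,\zeta_j)$ with $f_a\in[0,M]$. Then $\operatorname{Var}f\le2M\,\mathbf Ef/m$. For $\vartheta\in(0,1]$, with probability at least $1-2e^{-p}$,*

$$|f-\mathbf Ef|\le\vartheta\,\mathbf Ef+\frac{2Mp}{\vartheta m}.$$

**Lemma 3.** *Let $X$ be a random vector in $\mathbb R^d$ with $\mathbf Ee^{\langle v,X-\mathbf EX\rangle}\le e^{\langle v,\Sigma v\rangle/2}$ for all $v$, where $\Sigma\succeq0$ and $\operatorname{tr}\Sigma\le t^2$ for some $t>0$. There is a fixed set $\mathcal N$ with $|\mathcal N|\le e^{cp}$ and $\Pr[\operatorname{dist}(X,\mathcal N)>4t]\le e^{-p}$.*

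In Lemma 3, a higher confidence lengthens the list but leaves the radius unchanged.

**A double sample.** We use the classical symmetrization, within classes. Draw the labels $\ell_i$, then two independent strings $x_i^+,x_i^-\sim P(\cdot\mid\ell_i)$ for each $i$, and independent uniform signs $\sigma_i$. Let $T_\sigma$ consist of the examples $z_i^{\sigma_i}=(x_i^{\sigma_i},\ell_i)$. It has the same law as $T$.

Fix $M\ge2B$. For an index $i$ and a pair $a=(i,j)$, put

$$\lambda_i=\max(|x_i^+|,|x_i^-|),\qquad \kappa_a=\frac{(w_i+w_j)\max(\lambda_i,\lambda_j)^2}\beta,\qquad \hat\Lambda=\frac1N\sum_a\min(M,\kappa_a).$$

Bound the maximum of the four squared lengths by their sum. Subadditivity of $\min(M,\cdot)$ then gives

$$\mathbf E\hat\Lambda\le4\Lambda_M.\tag{3}$$

Call a pair *heavy* if $\kappa_a>M$, and an index *heavy* if $w_i\lambda_i^2/\beta>M$. The others are *light*. Both indices of a light pair are light. For a light index $i$ and any pair $a\ni i$, we have $w_i\lambda_i^2/\beta\le\min(M,\kappa_a)$. Hence

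$$\frac{M}{N}\,\big|\{\text{heavy pairs}\}\big|\le\hat\Lambda,\qquad\sum_{i\text{ light}}w_i^2\lambda_i^2\le2\beta\hat\Lambda.\tag{4}$$

For the rest of this subsection, condition on the labels, the $2n$ strings and the signs of the heavy indices. The symbols $\mathbf E_\sigma$ and $\Pr_\sigma$ refer to the remaining signs. For a criterion $\psi$ of range $M$, let

$$f_\sigma(h)=\frac1N\sum_{(i,j)\text{ light}}\psi(h,z_i^{\sigma_i},z_j^{\sigma_j}),\qquad\bar f=\mathbf E_\sigma f_\sigma,\qquad Y_\sigma=f_\sigma-\bar f.$$

A *ball* is a set $\mathcal B(C_0,\rho)=\{(C,b)\in\Theta:\|C-C_0\|\le\rho\}$ with $C_0\ge0$. The next two lemmas are proven in Appendices A.4 and A.5.

**Lemma 4.** *For every $h_0=(C_0,b_0)\in\Theta$,*

$$\mathbf E_\sigma\sup_{h\in\mathcal B(C_0,\rho)}|Y_\sigma(h)-Y_\sigma(h_0)|\le Q(\rho):=8\Big(\rho\sqrt{\beta\hat\Lambda}+B\|w\|\Big).$$

**Lemma 5.** *Fix a ball of radius $\rho$ and $\vartheta\in(0,1]$. Each of the following holds on the whole ball with $\Pr_\sigma$ at least $1-2e^{-p}$:*

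$$|Y_\sigma|\le Q(2\rho)+2M\Gamma_p,\qquad\qquad|Y_\sigma|\le Q(2\rho)+\vartheta\bar f+\frac{72Mp}{\vartheta m}.$$

We can now localize the output of *GESL*.

**Theorem 2.** *Let $\xi=\hat\Lambda+B\Gamma_p$. There are at most $e^{cp}$ balls of radius $c\sqrt{\xi/\beta}$, not depending on the light signs, whose union contains $h_{T_\sigma}$ with $\Pr_\sigma$ at least $1-2e^{-p}$.*

*Proof.* Take $\psi=U$ in the definition of $f_\sigma$. Let $\omega$ be the fraction of pairs with equal labels, and let

$$\mu_\sigma=\frac1N\sum_{(i,j)\in\mathcal D:\ \ell_i=\ell_j}\#(x_i^{\sigma_i},x_j^{\sigma_j}).$$

This sum includes the heavy pairs. By (2),

$$F_{T_\sigma}(h)=f_\sigma(h)+H_\sigma(h)+\langle\mu_\sigma,C\rangle-\omega b+\beta\|C\|^2,$$

where $H_\sigma$ is the contribution of $U$ on heavy pairs. By (4), $0\le H_\sigma\le\hat\Lambda$.

*A list for $\mu_\sigma$.* Let $i$ be light, let $a\ni i$, and let $t=\pm$ be the sign of the other index of $a$. Let $d_{iat}$ be the difference between the values of the summand of $a$ at $\sigma_i=+$ and $\sigma_i=-$, taken to be zero if the labels differ. By Lemma 1(b), $\|d_{iat}\|\le4\lambda_i$, even when $a$ is heavy.

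By Cauchy–Schwarz, flipping $\sigma_i$ changes $\langle v,\mu_\sigma\rangle$ by at most $c_i$, where

$$c_i^2=\frac{w_i}N\sum_{a\ni i}\sum_{t}\langle v,d_{iat}\rangle^2 .$$

The exponential form of McDiarmid's inequality [21, proof of Theorem 6.2] gives $\mathbf E_\sigma e^{\langle v,\mu_\sigma-\mathbf E_\sigma\mu_\sigma\rangle}\le e^{\sum_ic_i^2/8}$. So Lemma 3 applies with

$$\Sigma=\frac14\sum_{i\text{ light}}\frac{w_i}N\sum_{a\ni i}\sum_td_{iat}d_{iat}^{\top},\qquad\operatorname{tr}\Sigma\le8\sum_{i\text{ light}}w_i^2\lambda_i^2\le16\beta\xi .$$

We obtain a set $\mathcal N$ of size at most $e^{cp}$. Except with probability $e^{-p}$, some $\nu\in\mathcal N$ satisfies

$$\|\mu_\sigma-\nu\|\le16\sqrt{\beta\xi}.\tag{5}$$

*The centers.* For $\nu\in\mathcal N$, let $h_\nu=(C_\nu,b_\nu)$ minimize

$$G_\nu(h)=\bar f(h)+\langle\nu,C\rangle-\omega b+\beta\|C\|^2$$

over $\Theta$. Since $G_\nu-\beta\|C\|^2$ is convex, $G_\nu(h)\ge G_\nu(h_\nu)+\beta\|C-C_\nu\|^2$ on $\Theta$.

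Let $\rho=k\sqrt{\xi/\beta}$, with $k$ chosen below, and let $p'=p+\ln|\mathcal N|\le cp$. Since $U\in[0,2B]$, flipping $\sigma_i$ changes the supremum in Lemma 4 by at most $4Bw_i$. By Lemma 2(a) and a union bound, except with probability $e^{-p}$, every $\nu\in\mathcal N$ satisfies

$$\sup_{h\in\mathcal B(C_\nu,\rho)}|Y_\sigma(h)-Y_\sigma(h_\nu)|\le Q(\rho)+4B\Gamma_{p'}\le(8k+c)\xi,\tag{6}$$

where $c$ does not depend on $k$.

*Localization.* Suppose that (5) and (6) hold. We have $F_{T_\sigma}-G_\nu=Y_\sigma+H_\sigma+\langle\mu_\sigma-\nu,C\rangle$. So every $h\in\Theta$ with $\|C-C_\nu\|=\rho$ satisfies

$$F_{T_\sigma}(h)-F_{T_\sigma}(h_\nu)\ge\big(k^2-(8k+c)-1-16k\big)\,\xi.$$

This is positive for a large universal $k$. If $h_{T_\sigma}$ were outside $\mathcal B(C_\nu,\rho)$, the segment from $h_\nu$ to $h_{T_\sigma}$ would contain such an $h$. Convexity would give $F_{T_\sigma}(h)\le F_{T_\sigma}(h_\nu)$, a contradiction. $\square$

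### 3.3 Theoretical Guarantees

**Theorem 3.** *Consider any distribution $P$, any design, any $\beta>0$ and any criterion of range $M\ge2B$. Let $p\ge1$ and $\theta\in(0,1]$. Each of the following holds with probability at least $1-e^{-p}$:*

$$\text{(i)}\quad|D_T|\le c\,(\Lambda_M+M\Gamma_p),$$

$$\text{(ii)}\quad|D_T|\le\theta R_T(h_T)+c\Big(\Lambda_M+B\Gamma_p+\frac{Mp}{\theta m}\Big).$$

*Proof.* For (i), put $\vartheta=0$ and $\Xi=\Lambda_M+M\Gamma_p$, and use Lemma 2(a) and the first bound of Lemma 5. For (ii), put $\vartheta=\theta/12$ and $\Xi=\Lambda_M+B\Gamma_p+Mp/(\theta m)$, and use Lemma 2(b) and the second bound of Lemma 5. For $u,v\ge0$, write $u\approx v$ when $|u-v|\le\vartheta\max(u,v)+c\,\Xi$.

Let $h=h_{T_\sigma}$. Each of the following steps fails with probability at most $ce^{-p}$.

1. Apply Lemma 2 to the independent triples $(\ell_i,x_i^+,x_i^-)$. With (3), it gives $\hat\Lambda\le c\,\Xi$, and hence $\xi\le c\,\Xi$.

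2. Let $R_{yy'}$ be the mean of $\psi$ given the labels $(y,y')$. Let $\hat\pi_{yy'}$ be the fraction of training pairs with these labels, and put $R^\ell=\sum_{y,y'}\hat\pi_{yy'}R_{yy'}$. Then $R=\sum_{y,y'}(\mathbf E\hat\pi_{yy'})R_{yy'}$ and $0\le R_{yy'}\le M$. Lemma 2 for the four fractions gives $R\approx R^\ell$ on all of $\Theta$.

3. Given $T_\sigma$, the hypothesis $h$ is fixed, the strings of $T_{-\sigma}$ are independent, and $R_{T_{-\sigma}}(h)$ has mean $R^\ell(h)$. Lemma 2 gives $R^\ell(h)\approx R_{T_{-\sigma}}(h)$.

4. By Theorem 2, $h$ lies in one of $e^{cp}$ balls, whose radius $\rho$ satisfies $Q(2\rho)\le c\xi$. Apply Lemma 5 to each ball, with $p$ replaced by a large enough multiple of $p$. The light coordinates of $-\sigma$ have the same law as those of $\sigma$. We therefore get both $f_{-\sigma}(h)\approx\bar f(h)$ and $\bar f(h)\approx f_\sigma(h)$.

By (4), $0\le R_{T_{\pm\sigma}}-f_{\pm\sigma}\le\hat\Lambda$. Thus, at $h$,

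$$R\approx R^\ell\approx R_{T_{-\sigma}}\approx f_{-\sigma}\approx\bar f\approx f_\sigma\approx R_{T_\sigma}.$$

Each link $u\approx v$ implies $u\le(v+c\,\Xi)/(1-\vartheta)$, and the same with $u$ and $v$ exchanged. The factor $(1-\vartheta)^{-6}$ equals $1$ in case (i) and is at most $1+\theta$ in case (ii). This proves both bounds with failure probability $ce^{-p}$. Replacing $p$ by $p+\ln c$ finishes the proof. $\square$

Applying (i) to the criterion $\gamma\,r(z')g/2$ gives a guarantee on goodness.

**Corollary 1.** *Fix in advance a set of reasonable examples, with indicator $r$ and probability $\tau>0$. For every $P$ and every design, with probability at least $1-e^{-p}$, the learned $K_G$ is $(\epsilon,\gamma,\tau)$-good in hinge loss with*

$$\epsilon=\frac1{\tau N}\sum_{(i,j)\in\mathcal D}r(z_j)\,g(h_T,z_i,z_j)+\frac c{\gamma\tau}\big(\Lambda_{2B}+B\Gamma_p\big).$$

Part (ii) yields our replacement for Theorem 1. In it, $W$ is a free parameter and need not bound the lengths.

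**Theorem 4.** *Consider any $P$ and any design. Let $W\ge0$ and $M_W=2B+W\min(2B,\sqrt{B/\beta})$. With probability at least $1-e^{-p}$,*

$$L(h_T)\le L_T(h_T)+c\Big(\Lambda_{M_W}+\sqrt{\frac{BM_Wp}m}+\frac{M_Wp}m\Big)+4B\,\mathbf E[|x|-W]_+ .$$

*If all lengths are at most $W$, then with the same probability*

$$|L(h_T)-L_T(h_T)|\le c\Big(\frac{\mathbf E|x|^2}{\beta m}+\sqrt{\frac{BM_Wp}m}+\frac{M_Wp}m\Big).\tag{7}$$

*Proof.* Take $\psi=\min(V,M_W)$. By Lemma 1, $V(h_T,z,z')\le2B+C_{\max}\max(|x|,|x'|)$. Hence

$$L(h_T)\le R(h_T)+2C_{\max}\mathbf E[|x|-W]_+,\qquad R_T(h_T)\le L_T(h_T)\le B.$$

Apply Theorem 3(ii) with $\theta=\min\{1,\sqrt{M_Wp/(Bm)}\}$, and note that $B\Gamma_p\le\sqrt{BM_Wp/m}$ by (1). If all lengths are at most $W$, then $\psi=V$ at $h_T$, and (1) gives (7). $\square$

These bounds have three consequences. We regard the margin as fixed.

First, they improve the order of Theorem 1. With $m\ge\alpha n/2$ and $p\le n$, each term of (7) is at most a constant times the remainder in Theorem 1. At fixed $\alpha$, $p$ and accuracy, and for $\beta\le1$, Theorem 1 requires a sample size of order $W^4/\beta^2$. For (7), the order $W^2/\beta$ suffices. We have not optimized the constants.

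Second, no tail condition is needed. By (1) and dominated convergence, the goodness gap tends to zero in probability for every $P$ as soon as $m\to\infty$ and $\beta m\to\infty$. If $\Pr[|x|>t]=O(t^{-\chi})$ with $0<\chi<2$, the gap is $O((\beta m)^{-\chi/2}+\sqrt{p/m})$. By Lemma 2(a), $\Lambda_M$ may be replaced in (i) by the observable quantity $\sum_iw_i\min\{M,w_i|x_i|^2/\beta\}$.

Third, the confidence level does not multiply the complexity term. For bounded lengths and $s=W^2/(\beta m)$, the goodness gap is $O(s+\sqrt{p/m})$. The methods of Section 2.2 have $sp$, $s\sqrt p$ or $\sqrt s$ in place of $s$. For example, when $s=m^{-1/4}$ and $p=\sqrt m$, the best of these three gives $m^{-1/8}$, while Theorem 3 gives $m^{-1/4}$.

### 3.4 Discussion on the Matching Function

The independence of the design from the data cannot simply be dropped, either in our results or in Theorem 1. Let $P$ be uniform on $\{\mathtt a,\mathtt b\}\times\{-1,1\}$ and fix $\alpha<1/2$. As in the experiments of [1], pair each example with its $\alpha n/2$ nearest neighbors of the same class and its $\alpha n/2$ farthest neighbors of the other class.

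With probability tending to one, all selected same-class pairs have equal strings and all other selected pairs have different strings. Giving both substitutions the cost $B$ and taking $b=B-\eta$ shows that $L_T(h_T)\le2\beta B^2$. However, $L\ge B/4$ everywhere, because equal strings carry opposite labels with probability $1/4$. For $\beta<1/(8B)$, the gap does not vanish.

## 4 Lower Bounds

We now show that *GESL* attains these bounds. Below, $c_\eta>0$ and $p_\eta$ depend only on $\eta$. For a law $\mathcal L$ on the nonnegative integers, let $\Lambda_M(\mathcal L)$ be the value of $\Lambda_M$ when $|x|\sim\mathcal L$. If $|x|$ is stochastically dominated by $\mathcal L$, then $\Lambda_M\le\Lambda_M(\mathcal L)$. The next result therefore matches Theorem 3(i) on this class of distributions.

**Theorem 5.** *Let $\psi$ be $\gamma g/2$ or $\min(V,2B)$. Consider any design, any $\beta>0$, any law $\mathcal L$ and any $p\ge p_\eta$. There are a finite alphabet and a distribution $P$, with $|x|$ stochastically dominated by $\mathcal L$, such that with probability greater than $e^{-p}$,*

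$$D_T\ge c_\eta\big(\Lambda_{2B}(\mathcal L)+\Gamma_p\big).$$

We use a standard change of measure. For a law $\mathbb Q$ of the sample and an event $\mathcal G$, the data processing inequality gives $\mathrm{KL}(\mathbb Q\|P^n)\ge\mathbb Q(\mathcal G)\ln(1/P^n(\mathcal G))-\ln2$. So for $p\ge5$,

$$\mathbb Q(\mathcal G)\ge\tfrac12\ \text{ and }\ \mathrm{KL}(\mathbb Q\|P^n)\le\tfrac p3\quad\Longrightarrow\quad P^n(\mathcal G)>e^{-p}.\tag{8}$$

We bound the divergence of each coordinate by its $\chi^2$ divergence.

*Proof.* For fixed $b$, let $\psi_=(u)$ and $\psi_{\ne}(u)$ be the values of $\psi$ at $e_G=u$ for equal and for different labels. For both criteria, $0\le\psi_=(u)\le u$, the function $\psi_\ne$ is nonincreasing, and

$$\psi_\ne(0)\ge\tfrac12,\qquad\psi_\ne(0)-\psi_\ne(u)\ge u/2\quad(0\le u\le\ln2).$$

Let $X$ be the fraction of training pairs with different labels.

*The term $\Gamma_p$.* Let all strings be empty, and let the label be $-1$ with probability $1/4$. Then $D_T=\psi_\ne(0)(3/8-X)$.

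Sort the weights in decreasing order. Let $k=\lfloor p/2\rfloor$, which we may assume is at least $256$, and put

$$S=\sum_{i\le k}w_i,\qquad s^2=\sum_{i>k}w_i^2,\qquad S^*=\max(S,\sqrt k\,s).$$

Then $\Gamma_p\le S+\sqrt p\,s\le3S^*$. Set $t_i=1$ for $i\le k$. For $i>k$, set $t_i=0$ if $S\ge\sqrt k\,s$, and $t_i=\sqrt k\,w_i/s$ otherwise. In the latter case $t_i\le1$, because $w_i\le S/k$. In both cases $\sum_it_i^2\le p$ and $\sum_iw_it_i\ge S^*$.

Under $\mathbb Q$, let the labels be independent, with $\ell_i=-1$ having probability $q_i=(1-t_i)/4$. The divergence is at most $\sum_it_i^2/3\le p/3$. The partial derivatives of $q_i+q_j-2q_iq_j$ are at least $1/2$ on $[0,1/4]^2$, so $\mathbf E_{\mathbb Q}X\le3/8-S^*/8$.

The labels with $i\le k$ are deterministic under $\mathbb Q$, so bounded differences give $\operatorname{Var}_{\mathbb Q}X\le s^2/4$. As $s\le S^*/16$, Chebyshev's inequality gives $X\le3/8-S^*/16$ with $\mathbb Q$-probability at least $3/4$. By (8), $D_T\ge\Gamma_p/96$ with probability greater than $e^{-p}$.

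*The term $\Lambda_{2B}(\mathcal L)$.* Put $q=1/(400B)$ and $\Lambda=\Lambda_1(\mathcal L)$, so that $\Lambda_{2B}(\mathcal L)\le2B\Lambda$. If $B\Gamma_p>q\Lambda/400$, the first construction already proves the theorem. Assume that $B\Gamma_p\le q\Lambda/400$.

With probability $1-q$, let $z=(\varnothing,+1)$. Otherwise let $z=(\mathtt a^\lambda,-1)$, where the symbol $\mathtt a$ is uniform in the alphabet and $\lambda\sim\mathcal L$ is independent of it. With $h_0=(0,b_T)$, write

$$D_T=[R(h_T)-R(h_0)]+[R(h_0)-R_T(h_0)]+[R_T(h_0)-R_T(h_T)].\tag{9}$$

Operations unused in training have cost zero, so the first bracket is at most $4Bn/A$ in absolute value. The second is at most $2B|X-\mathbf EX|$ in absolute value, and this has mean at most $B\|w\|\le B\Gamma_p$.

For the third bracket, suppose that the negative examples use distinct symbols. This has probability tending to one as $A\to\infty$. Substitutions occur only in same-label pairs, so their learned costs vanish.

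Fix a negative example $i$ of length $\lambda>0$, and put $t_i=\min(1,w_i\lambda^2/\beta)$. Consider the training pairs in which $i$ comes first. Let $v$ be their number divided by $N$, and let $v'$ be the same quantity for those whose partner is negative. Let $u$ be $\lambda$ times the learned cost of deleting the symbol of $i$. With the other variables fixed, $u$ minimizes

$$(v-v')[b+\eta-u]_++\frac1N\sum_j[\varrho_ju-b]_++\frac{\beta u^2}{\lambda^2}$$

over $u\ge0$. Here $j$ runs over the negative partners and $\varrho_j=[1-|x_j|/\lambda]_+\le1$. The pairs in which $i$ comes second give a problem of the same form for the insertion cost. Comparing one-sided derivatives with zero yields two facts.

- We always have $u\le\min\{2B,v\lambda^2/(2\beta)\}\le2Bt_i$.
- If $v\ge w_i/2$ and $v'\le v/4$, then $u\ge\min\{\ln2,v\lambda^2/(4\beta)\}\ge t_i/8$.

One of the two positions of $i$ has $v\ge w_i/2$. For that position, Markov's inequality gives $v'\le v/4$ with probability at least $1-4q\ge1/2$, independently of $z_i$. Its different-label pairs then contribute at least $(3w_i/8)(t_i/16)$ to the third bracket. All other different-label pairs contribute nonnegatively. The sum of these lower bounds has mean at least $3q\Lambda/256\ge q\Lambda/100$.

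The same-label pairs subtract at most $2Bt_iv'$ for each negative $i$ and each position. These amounts have total mean $2Bq^2\Lambda=q\Lambda/200$.

All terms of (9) are bounded, so $\mathbf ED_T\ge q\Lambda/400-o(1)\ge q\Lambda/500$ for large $A$. Integrating the tail bound of Theorem 3(i) and using (1) gives $\mathbf ED_T^2\le cB^2(\Lambda+\|w\|)^2\le cB^2\Lambda^2$. By the Paley–Zygmund inequality,

$$\Pr[D_T\ge q\Lambda/1000]\ge\frac{(\mathbf ED_T)^2}{4\,\mathbf ED_T^2}\ge c_\eta .$$

This exceeds $e^{-p}$ for $p\ge p_\eta$. $\square$

Call a design *even* if at least $m$ indices have $w_i=1/m$. This covers the set of all pairs, any design using all examples equally often, and the design that pairs every example with a common set of landmarks. The following result, proven in Appendix A.6, shows that (7) has the optimal worst-case order for these designs whenever that order is $O(1)$.

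**Theorem 6.** *Consider any even design, any $\beta>0$, any integer $W\ge1$ and any $p\ge p_\eta$. There are a finite alphabet and a distribution with lengths at most $W$ such that, with probability greater than $e^{-p}$,*

$$L(h_T)-L_T(h_T)\ge c_\eta\min\Big\{1,\ \frac{W^2}{\beta m}+\sqrt{\frac{M_Wp}m}+\frac{M_Wp}m\Big\}.$$

## 5 Conclusion and Future Work

For pairs chosen independently of the data, a fixed margin and small $\delta$, the worst-case goodness gap of *GESL* has order $\Lambda_{2B}+\Gamma_p$. This holds for every design and every tail bound on the length. Length enters only through a truncated second moment, and the confidence term is the one that applies to a single fixed cost matrix.

Three questions remain. We have not shown that Theorem 4 is optimal for unbounded lengths. The lower bound on the complexity term uses large alphabets, so better rates may hold for a fixed small alphabet. Finally, the decomposition (2) also holds for Mahalanobis distances, and it would be interesting to know what can replace Lemma 1(b) in that setting.

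## A Appendices

### A.1 Proof of Lemma 1

(a) Aligning the first $\min(|x|,|y|)$ symbols of the two strings gives a script with at most $\max(|x|,|y|)$ operations.

(b) Start from the script that deletes all of $x$. In the script from $x$ to $y$, each symbol of $y$ either adds one insertion, or removes one deletion and adds at most one substitution. Thus $\|\#(x,y)-\#(x,\varnothing)\|_1\le2|y|$. The claim follows from the triangle inequality, and the first argument is treated symmetrically.

(c) We have $F_T(h_T)\le F_T(0,B-\eta)\le B$, which bounds both $L_T(h_T)$ and $\beta\|C_T\|^2$. Suppose that an entry of $C_T$ exceeds $2B$, and lower it to $2B$. Counts are integers, so a different-label pair using this operation still has $e_G\ge2B$ and zero loss. No other loss increases, and the regularizer strictly decreases. This contradicts optimality. $\square$

### A.2 Proof of Lemma 2

(a) A function with bounded differences $c_i$ has variance at most $\sum c_i^2/4$, and it satisfies $\Pr[f>\mathbf Ef+t]\le\exp(-2t^2/\sum c_i^2)$ [21, Corollary 3.2 and Theorem 6.2]. Let $J$ attain the minimum in $\Gamma_p$. Conditioning on $(\zeta_i)_{i\in J}$ moves the mean by at most $M\sum_{i\in J}w_i$. Apply the tail bound to the other coordinates.

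(b) Each pair shares an index with at most $2N/m$ pairs, itself included, and $\operatorname{Cov}(f_a,f_{a'})\le M\,\mathbf Ef_a$. This gives the variance bound.

For the tail we follow [18]. Greedy coloring splits $\mathcal D$ into $k\le2N/m$ classes of disjoint pairs. Use Hölder's inequality across the classes, independence within each class, and $e^y\le1+y+y^2$ for $|y|\le1$. For $|t|\le m/(2M)$ this gives

$$\ln\mathbf Ee^{t(f-\mathbf Ef)}\le\frac1k\sum_a\Big(\frac{tk}N\Big)^2M\,\mathbf Ef_a\le\frac{2t^2M\,\mathbf Ef}m .$$

Apply Markov's inequality with $t=\pm\vartheta m/(2M)$. $\square$

### A.3 Proof of Lemma 3

Let $\Sigma'=\Sigma+(t^2/p)I$ and $Z=\Sigma'^{-1/2}(X-\mathbf EX)$. The eigenvalues $\alpha_j$ of $\Sigma'^{-1/2}\Sigma\,\Sigma'^{-1/2}$ lie in $[0,1]$ and sum to at most $p$. We linearize with a standard Gaussian vector $G$, as in [22]:

$$\mathbf Ee^{\|Z\|^2/4}=\mathbf Ee^{\langle G,Z\rangle/\sqrt2}\le\prod_j(1-\alpha_j/2)^{-1/2}\le e^{p/2}.$$

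Hence $\|Z\|^2\le6p$ except with probability $e^{-p}$. The operator norm of $\Sigma'^{1/2}-\Sigma^{1/2}$ is at most $t/\sqrt p$. On this event, $X-\mathbf EX$ is therefore within $\sqrt6\,t$ of the ellipsoid

$$\mathcal E=\{\Sigma^{1/2}v:\|v\|^2\le6p\}.$$

Sudakov's inequality [23, Theorem 3.18] states that a bounded set $\mathcal E$ has a $t$-net of cardinality at most $\exp\big(c\,t^{-2}(\mathbf E\sup_{v\in\mathcal E}\langle G,v\rangle)^2\big)$. Here the expected supremum is at most $\sqrt{6p\operatorname{tr}\Sigma}\le\sqrt{6p}\,t$. Let $\mathcal N$ be such a net translated by $\mathbf EX$, and note that $1+\sqrt6<4$. $\square$

### A.4 Proof of Lemma 4

For a light pair $a$, let $\phi_a(h)$ be the value of $\psi$ on that pair at $h$ minus its value at $h_0$. For a heavy pair, let $\phi_a=0$.

We decouple by a random partition, as in [24, Section 6.1]. For a set $S$ of indices, let $\phi^S=\frac1N\sum\phi_a$, where the sum is over the pairs with exactly one index in $S$. If $S$ is uniformly random, then

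$$Y_\sigma(h)-Y_\sigma(h_0)=2\,\mathbf E_S\big[\phi^S-\mathbf E_\sigma\phi^S\big].$$

Moreover,

$$\phi^S-\mathbf E_\sigma\phi^S=(\phi^S-\mathbf E_{\sigma_S}\phi^S)+\mathbf E_{\sigma_S}(\phi^S-\mathbf E_{\sigma_{S^c}}\phi^S).$$

By Jensen's inequality and the identity $\phi^S=\phi^{S^c}$, it suffices to show, for every $S$ and every value of $\sigma_{S^c}$, that

$$\mathbf E_{\sigma_S}\sup_h|\phi^S-\mathbf E_{\sigma_S}\phi^S|\le Q(\rho)/4.\tag{10}$$

Let $i\in S$, $a\ni i$ and $t=\pm$. If the other index of $a$ is outside $S$, let $\phi_a^t$ be the value of $\phi_a$ at $\sigma_i=t$. Otherwise let $\phi_a^t=0$. Then

$$\phi^S-\mathbf E_{\sigma_S}\phi^S=\frac12\sum_{i}\frac{\sigma_i}N\sum_{a\ni i}(\phi_a^+-\phi_a^-),$$

where $i$ runs over the light indices of $S$ with $w_i>0$. Choose $a(i)$ uniformly among the $Nw_i$ pairs containing $i$, independently of the signs. By Jensen's inequality, the left side of (10) is at most

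$$\max_{t=\pm}\ \mathbf E_{a(\cdot)}\mathbf E_{\sigma_S}\sup_h\Big|\sum_i\sigma_iw_i\,\phi^t_{a(i)}(h)\Big|.$$

Let $X_i$ be the count matrix that appears in $\phi^t_{a(i)}$. Set $X_i=0$ if $a(i)$ is heavy or has both indices in $S$. Then $w_i\phi^t_{a(i)}$ is a 1-Lipschitz function, vanishing at zero, of

$$y_i=w_i\big(\langle C-C_0,X_i\rangle-\varepsilon(b-b_0)\big).$$

For such functions $\Phi_i$, the contraction inequality [23, Theorem 4.12] states that $\mathbf E\sup|\sum\sigma_i\Phi_i(y_i)|\le2\,\mathbf E\sup|\sum\sigma_iy_i|$. Since $|b-b_0|\le B$, the inner expectation is at most

$$2\rho\Big(\sum_iw_i^2\|X_i\|^2\Big)^{1/2}+2B\|w\|.$$

Finally, Lemma 1(a) gives

$$\mathbf E_{a(\cdot)}\sum_iw_i^2\|X_i\|^2\le\frac1N\sum_{(i,j)\text{ light}}(w_i+w_j)\max(\lambda_i,\lambda_j)^2\le\beta\hat\Lambda .$$

Concavity of the square root yields (10). $\square$

### A.5 Proof of Lemma 5

By Lemma 4 and the variance bound of Lemma 2(a), $\mathbf E_\sigma\sup|Y_\sigma|\le Q(\rho)+M\|w\|/2$. The supremum has bounded differences $Mw_i$, so Lemma 2(a) gives the first claim.

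For the second claim, let $r_j=2^jr_0$ for $j\ge0$, with $r_0=144Mp/(\vartheta^2m)$. Let $Z_j$ be the supremum of $|Y_\sigma|$ over the points of the ball where $\bar f\le r_j$. We ignore the values of $j$ for which there is no such point. Applying Lemma 4 and Lemma 2(b) at one such point gives

$$\mathbf E_\sigma Z_j\le Q(2\rho)+\sqrt{2Mr_j/m}.$$

Each summand $f_a(h)$ of $Nf_\sigma(h)$ is nonnegative and depends on two signs, so it never exceeds $4\,\mathbf E_\sigma f_a(h)$. Flipping $\sigma_i$ therefore changes $f_\sigma(h)$ by at most $\frac4N\sum_{a\ni i}\mathbf E_\sigma f_a(h)$, and also by at most $M/m$. The squares of these changes sum to at most $8M\bar f(h)/m$. Let $\sigma^{(i)}$ be $\sigma$ with its $i$-th sign flipped. Taking $h$ to be a maximizer for $Z_j(\sigma)$, we get

$$\sum_i\big[Z_j(\sigma)-Z_j(\sigma^{(i)})\big]_+^2\le v_j:=8Mr_j/m .$$

Under this condition, [21, Theorem 6.7] states that $\Pr[Z_j>\mathbf EZ_j+t]\le e^{-t^2/(2v_j)}$. Thus, except with probability $\sum_je^{-p-j}\le2e^{-p}$, every $j$ satisfies

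$$Z_j\le Q(2\rho)+6\sqrt{Mr_j(p+j)/m}\le Q(2\rho)+\vartheta r_j/2,$$

where we used $p+j\le2^jp$. For a given $h$, take the least $j$ with $\bar f(h)\le r_j$. Then $r_j\le r_0+2\bar f(h)$, and the claim follows. $\square$

### A.6 Proof of Theorem 6

Let $\mathcal L$ be the point mass at $W$. In both constructions of Theorem 5, same-label pairs then have $e_G=0$ at $h_T$, so $V=\min(V,2B)$ there. In an even design, the indices of weight $1/m$ have total weight at least $1$. Hence

$$\Lambda_{2B}(\mathcal L)\ge\min\{2B,W^2/(\beta m)\},\qquad\Gamma_p\ge\min\{1/2,\sqrt{p/(2m)}\}.$$

It remains to obtain a gap of $c_\eta\min\{1,\sqrt{M_Wp/m}\}$.

Let $k=\lceil\sqrt{32\beta B}\rceil$ and $H=\lfloor\min(W/k,m/p)\rfloor$. Since $kC_{\max}\le8B$, we have $M_W\le2B+8BW/k$. If $H<100$, then $M_W\le802B$ or $p/m>1/100$, and the bound on $\Gamma_p$ suffices. Assume that $H\ge100$. It is then enough to obtain a gap of order $\sqrt{Hp/m}$.

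Put $q=1/(100H)$. Let $P$ be supported on three examples,

$$z^{(0)}=(\varnothing,+1),\qquad z^{(1)}=(\mathtt a^k,-1),\qquad z^{(2)}=(\mathtt a^{Hk},+1),$$

with probabilities $1/2$, $1/2-q$ and $q$. Let $\Delta=\frac1{10}\sqrt{qp/m}$, which is at most $q$. Define $\mathbb Q$ by moving mass $\Delta$ from $z^{(2)}$ to $z^{(1)}$ at $\lceil m\rceil$ indices of weight $1/m$. The divergence is at most $2m\cdot2\Delta^2/q=p/25$.

Let $\pi_{uv}$ be the probability of the ordered pair $(z^{(u)},z^{(v)})$ under $P$, and let $\hat\pi_{uv}$ be its training frequency. Under $\mathbb Q$:

- The means of $\pi_{02}-\hat\pi_{02}$ and $\pi_{20}-\hat\pi_{20}$ are nonnegative and sum to at least $\Delta/2$. Their variances are at most $q/m$, by Lemma 2(b).
- For each of the four different-label types, $\hat\pi_{uv}$ has mean within $\Delta$ of $\pi_{uv}$ and variance at most $1/m$.

By Chebyshev's inequality, with $\mathbb Q$-probability at least $1-6/16$, the first two frequencies are within $4\sqrt{q/m}$ of their means and the other four are within $4/\sqrt m$. We work on this event. Since $qm\ge p/100$ and $m\ge100p$, for large $p$ we have $\hat\pi_{02},\hat\pi_{20}\le q$ and $\hat\pi_{01},\hat\pi_{10}\ge1/8$.

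The insertion of $\mathtt a$ occurs $k$, $Hk$ and $(H-1)k$ times in the types $01$, $02$ and $12$ respectively. While its cost is below $B/k$, the right derivative of $F_T$ in this cost is at most

$$-\frac k8+Hkq+\frac{2\beta B}k\le k\Big(-\frac18+\frac1{100}+\frac1{16}\Big)<0 .$$

Above $2B/k$, the objective is strictly increasing in this cost. The learned insertion cost thus lies in $[B/k,2B/k]$. The same argument applies to the deletion cost.

The losses of the types $02$ and $20$ therefore lie in $[(H-1)B,2HB]$. The different-label losses are at most $2B$, and pairs of identical examples have loss zero. Consequently,

$$L(h_T)-L_T(h_T)\ge\frac{(H-1)B\Delta}2-16HB\sqrt{\frac qm}-8B\Big(\Delta+\frac4{\sqrt m}\Big)\ge B\sqrt{\frac{Hp}m}\Big(\frac1{250}-\frac5{\sqrt p}\Big).$$

For large $p$, this is at least $B\sqrt{Hp/m}/500$. Applying (8) completes the proof. $\square$
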